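# Lower bounds for shallow quadratic and higher order neural networks and an application to clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frischauf, Scherzer and Shi proved the rate $(N+1)^{-1/2}$ for shallow networks of circular neurons on the $\mathcal L^1$ unit ball of a normalized radial wavelet system. We study how far this can be improved in $L^2([0,1]^n)$, $n\ge2$, when every neuron has its own arbitrary continuous activation function. For $n\ge3$ only the elliptic (definite) quadratic neurons matter. With $N\ge1$ of them the worst case error is at least $1/(2\sqrt N)$, whatever fixed number of other quadratic neurons is added. Without them it equals the error of the zero network. In the plane, by contrast, hyperbolic neurons alone attain the order $N^{-1/2}$ if the wavelet has an integrable gradient. For decision functions of degree at most $d$, $d\ge2$, we prove the lower bound $1/(2\sqrt{(d-1)N})$. For Schwartz wavelets and $N$ large in terms of $d$, the order $(dN)^{-1/2}$ is attained.

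**MSC:** 41A25, 41A30, 41A46, 68T07

**Keywords:** Quadratic neural network; lower bounds; convergence rates; Weyl algebra; unipotent flow

## 1. Introduction

A shallow neural network with polynomial *decision functions* $P_j:\mathbb R^n\to\mathbb R$ is a function
$$G(x)=\sum_{j=1}^N g_j(P_j(x)),\qquad g_j\in C(\mathbb R).\tag{1.1}$$
We call the summands *neurons*. The usual choice is $g_j=\alpha_j\sigma$ for one activation function $\sigma$. Here the $g_j$ are unrestricted, so lower bounds hold for all activation functions and all weights. We assume $n\ge2$, because for $n=1$ a single neuron reproduces every continuous function.

Frischauf, Scherzer and Shi [7, 8], building on [16], analyzed quadratic decision functions by means of a radial wavelet $\psi$, which is a difference of two circular neurons. We allow any radial $\psi$, normalized by $\|\psi\|_{L^2(\mathbb R^n)}=1$, and put
$$\psi_{k,b}(x)=2^{k/2}\psi\big(2^{k/n}(x-b)\big),\qquad \|f\|_{\mathcal L^1}=\inf\Big\{\sum|c_{k,b}|:f=\sum c_{k,b}\psi_{k,b}\Big\},$$
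where $k\in\mathbb Z$ and $b\in2^{-k/n}\mathbb Z^n$. Their convergence theorem provides a combination $f_N$ of $N$ wavelets with
$$\|f-f_N\|_{L^2}\le\|f\|_{\mathcal L^1}(N+1)^{-1/2}.\tag{1.2}$$
By [2, Theorem 2.1], this holds for every normalized $\psi$.

Three questions arise from [7]. Its one-dimensional experiments converge faster than (1.2), so one may ask whether the rate is sharp. It introduces hyperbolic, ultrahyperbolic and parabolic decision functions and observes that elliptic ones are better at isolating a cluster, but proves a rate only in the circular case. Finally, it proposes decision functions of higher order.

Lower bounds with arbitrary activation functions are known on Sobolev classes for affine linear [10, 9] and circular [11] decision functions. Sums of affine linear neurons cannot be localized: see [4, 19, 15] for results on compact support, integrability and decay. For fixed $C^1$ decision functions, the sums (1.1) are nowhere dense [18]. These results do not distinguish between types of quadrics. The difficulty in our setting is that the decision functions vary and may coalesce, while the single neurons diverge and cancel.

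We call a quadratic decision function *elliptic* if its Hessian is definite (in [7], semidefinite matrices are also admitted). We call it *localizing* if it is elliptic, or if $n=2$ and its Hessian is invertible. Let $\mathcal Q_{N,K}$ be the set of networks with decision functions of degree at most two, of which at most $N$ are localizing and at most $K$ are not. Let $\mathcal G_{N,d}$ be the set of networks with at most $N$ decision functions of degree at most $d$. With $\mathcal I_n=[0,1]^n$ we put
$$E(f,\mathcal G)=\inf_{G\in\mathcal G}\|f-G\|_{L^2(\mathcal I_n)},\qquad E(\mathcal G)=\sup_{\|f\|_{\mathcal L^1}\le1}E(f,\mathcal G).$$

The main results are the following:

- For all $N\ge1$ and $K\ge0$ (Theorem 4.2),
$$\frac1{2\sqrt N}\le E(\mathcal Q_{N,K})\le\frac1{\sqrt{N+1}},\qquad E(\mathcal Q_{0,K})=1.$$
Thus quadratic networks improve (1.2) by at most a factor two. For $n\ge3$, no fixed number of non-elliptic neurons replaces one elliptic neuron.
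- The plane is a true exception. If $\nabla\psi\in L^1(\mathbb R^2)$, hyperbolic sigmoid neurons attain the order $N^{-1/2}$ (Proposition 4.4).
- For $d\ge2$ (Theorems 4.2 and 5.3),
$$\frac1{2\sqrt{(d-1)N}}\le E(\mathcal G_{N,d})\le\frac{12\sqrt n}{\sqrt{dN}}.$$
The upper bound requires a Schwartz function $\psi$ and $N\ge N_0(n,d,\psi)$. So a neuron of degree $d$ is worth of the order of $d$ circular neurons, although it has of the order of $d^n$ coefficients.

The lower bounds follow from a vanishing theorem for square integrable limits of networks (Theorem 3.1). Its proof controls cancellation by the Artin–Rees lemma and then removes the neurons one at a time with unipotent flows. Passing to the leading term along such a flow is an idea from homogeneous dynamics, where Margulis' proof of the Oppenheim conjecture [14] shows the same distinction between $n=2$ and $n\ge3$.

## 2. Limits of neural network functions

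In this section we derive differential equations for limits of networks of bounded width and give two tools for analyzing them. The general algebraic results that we need are in Appendix A.

**Notation 2.1 (Differential operators).** Let $\mathcal W$ be the Weyl algebra of differential operators on $\mathbb R^n$ with real polynomial coefficients. It is Noetherian and has no zero divisors [6]. All ideals are left ideals. For a distribution $F$ we put $\operatorname{Ann}F=\{L\in\mathcal W:LF=0\}$. We write $\partial_v=v\cdot\nabla$, and $\sim$ denotes equality up to a nonzero real factor.

An operator $Z$ is *ad-nilpotent* if every $L\in\mathcal W$ is annihilated by a power of $\operatorname{ad}Z=[Z,\cdot\,]$. Products of commuting ad-nilpotent operators are ad-nilpotent. If $Z$ is ad-nilpotent, the identity
$$Z^aL=\sum_i\binom ai(\operatorname{ad}Z)^i(L)\,Z^{a-i}\tag{2.1}$$
shows that in every $\mathcal W$-module the elements annihilated by a power of $Z$ form a submodule.

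**Definition 2.2 (Unipotent fields).** A polynomial vector field $X$ is *unipotent* if its flow $\gamma_s(x)$ is polynomial in $(s,x)$. We then put
$$U_sF=F\circ\gamma_s,\qquad L_{[s]}=U_sLU_{-s}=\sum_i\frac{s^i}{i!}(\operatorname{ad}X)^i(L).$$
The operator $L_{[s]}$ is polynomial in $s$, so $X$ is ad-nilpotent. For $L\ne0$ we denote the leading coefficient of $L_{[s]}$ in $s$ by $\operatorname{lc}(L)\in\mathcal W$. The map $\operatorname{lc}$ is multiplicative.

The Jacobian determinant of $\gamma_s$ and its reciprocal are polynomials in $(s,x)$, so it equals one. Hence $U_s$ is an isometry of $L^2(\mathbb R^n)$. If $X\ne0$, then $|\gamma_s(x)|\to\infty$ for almost every $x$. Dominated convergence and the density of $C_c(\mathbb R^n)$ give
$$U_sF\to0\ \text{ in }L^2_{\rm loc}\ \text{ as }s\to\infty,\qquad F\in L^2(\mathbb R^n).\tag{2.2}$$

**Definition 2.3 (Network limits).** A distribution $F$ is a *network limit for* $P_1,\dots,P_N$ if
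$$G_\nu=\sum_{j=1}^N g_{j,\nu}\circ P_{j,\nu}\to F$$
in the sense of distributions, where the $g_{j,\nu}$ are continuous and the polynomials $P_{j,\nu}$ have bounded degree and converge to $P_j$.

The vector fields
$$X^P_{a,b}=(\partial_aP)\partial_b-(\partial_bP)\partial_a,\qquad a,b\in\mathbb R^n,$$
annihilate every neuron $g\circ P$. An ideal is *of type $P$* if it contains a power of each of these fields that is unipotent.

**Lemma 2.4 (Equations of a limit).** *If $F$ is a network limit for $P_1,\dots,P_N$, there are ideals $I_j$ of type $P_j$ with $I_1\cap\dots\cap I_N\subseteq\operatorname{Ann}F$.*

*Proof.* Add an independent variable to every coefficient of every $P_j$, up to the common degree bound. Let $t$ be the vector of these variables. This gives polynomials $P_j(t)$ with $P_j(0)=P_j$ and $P_j(t_\nu)=P_{j,\nu}$, where $t_\nu\to0$.

Let $J_j\subseteq\mathcal W[t]$ be generated by all $X^{P_j(t)}_{a,b}$. The ideals $I_j$ provided by Lemma A.1 are of type $P_j$, and every element of their intersection equals $L(0)$ for some $L\in\bigcap_jJ_j$. We have $L(t_\nu)G_\nu=0$, and passing to the limit gives $L(0)F=0$. $\square$

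The next lemma enlarges one of the ideals without losing this inclusion.

**Lemma 2.5 (Exchange lemma).** *Let $F\in L^2(\mathbb R^n)$ and let $I_1,\dots,I_N$ be ideals with $\bigcap_jI_j\subseteq\operatorname{Ann}F$. Let $X\ne0$ be a unipotent field and let $Z$ be ad-nilpotent. Assume that*

1. *$I_1$ contains a power of $X$;*
2. *for each $j\ge2$ there is $0\ne Y_j\in I_j$ such that $\mathcal W\operatorname{lc}(Y_j)$ contains a power of $Z$, where $\operatorname{lc}$ refers to $X$.*

*Then some ideal $\tilde I\supseteq I_1$ contains a power of $Z$ and satisfies $\tilde I\cap I_2\cap\dots\cap I_N\subseteq\operatorname{Ann}F$.*

*Proof.* Put $I'=\bigcap_{j\ge2}I_j$ and $\tilde I=I_1+(I'\cap\operatorname{Ann}F)$. Since $I_1\cap I'\subseteq\operatorname{Ann}F$, we have $\tilde I\cap I'=I'\cap\operatorname{Ann}F$. Let $u$ be the class of $1$ in $\mathcal W/\tilde I$. Then
$$\Phi(Lu)=LF,\qquad L\in I',$$
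is a well defined and injective $\mathcal W$-linear map on the submodule $I'u$. It remains to show that a power of $Z$ annihilates $u$.

By (2.1), every element of $\mathcal W/\tilde I$ is annihilated by a power of $X$. So $e^{sX}$ acts on this module, and $e^{sX}Lu=L_{[s]}e^{sX}u$. For $L\in I'$ the distribution $LF=\Phi(Lu)$ is also annihilated by a power of $X$. Taylor's formula in $s$ therefore gives
$$\Phi(e^{sX}Lu)=U_sLF=L_{[s]}U_sF.$$
In other words,
$$Le^{sX}u\in I'u\quad\text{and}\quad\Phi(Le^{sX}u)=LU_sF\qquad\text{for all }L\in I'_{[s]}.\tag{2.3}$$

Suppose that no power of $Z$ annihilates $u$. Let $k\ge0$ be maximal such that no power of $Z$ annihilates $X^ku$, and choose $a$ with $Z^aX^iu=0$ for all $i>k$. Let $d_j$ be the degree of $(Y_j)_{[s]}$ in $s$. We apply Lemma A.1, with one variable $t$, to the ideals
$$J_1=\mathcal W[t]Z^a,\qquad J_j=\mathcal W[t]\,t^{d_j}(Y_j)_{[1/t]}\quad(j\ge2).$$
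Each $J_j(0)$ contains a power of $Z$. We obtain $L\in\mathcal W[t]$ and $b\in\mathbb N$ with $L(0)=Z^b$ and $L(t)\in\mathcal WZ^a\cap I'_{[1/t]}$ for $t\ne0$. Hence
$$w(t):=t^kL(t)e^{X/t}u=L(t)\sum_{i\le k}\frac{t^{k-i}}{i!}X^iu$$
is a polynomial in $t$. By (2.3) its values for $t\neq0$, and thus its coefficients, lie in $I'u$. By (2.2) and (2.3),
$$\Phi(w(0))=\lim_{t\downarrow0}t^kL(t)U_{1/t}F=0.$$
Injectivity gives $Z^bX^ku=k!\,w(0)=0$, a contradiction. $\square$

Repeated exchanges will lead to the following situation. We treat it with the difference operators that are commonly used for sums of ridge functions, as in [15].

**Lemma 2.6.** *Let $q\ne0$ be a polynomial and $T=\partial_{v_1}\cdots\partial_{v_r}$ with all $v_i\ne0$. If $F\in L^2(\mathbb R^n)$ and $\mathcal Wq\cap\mathcal WT\subseteq\operatorname{Ann}F$, then $F=0$.*

*Proof.* Let $\mathcal B$ consist of the operators $u\mapsto\sum_\alpha\mu_\alpha*(x^\alpha u)$, where the sum is finite and the $\mu_\alpha$ belong to the space $\mathcal E'$ of compactly supported distributions. This is an algebra containing $\mathcal W$, because $x_i(\mu*u)=(x_i\mu)*u+\mu*(x_iu)$. Applying such an operator to all Dirac measures shows that the $\mu_\alpha$ are unique.

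Since $\mathcal W$ is a free left $\mathbb R[\partial]$-module with basis $x^\alpha$, it follows that $\mathcal B=\mathcal E'\otimes_{\mathbb R[\partial]}\mathcal W$. Theorem A.2 yields
$$\mathcal Bq\cap\mathcal BT=\mathcal B(\mathcal Wq\cap\mathcal WT).$$
So every element of the left hand side annihilates $F$.

Let $\tau_yu=u(\cdot+y)$ and
$$\Delta=\prod_i(\tau_{v_i}-1)=\sum_{S\subseteq\{1,\dots,r\}}\pm\tau_{y_S},\qquad y_S=\sum_{i\in S}v_i.$$
From $\tau_v-1=\big(\int_0^1\tau_{sv}\,ds\big)\partial_v$ we get $\Delta\in\mathcal BT$. With $\tilde q=\prod_Sq(\cdot+y_S)$ we also have $\tilde q\,\tau_{y_S}\in\mathcal Bq$ for every $S$. Therefore $\tilde q\,\Delta F=0$, and so $\Delta F=0$ almost everywhere. The Fourier multiplier of $\Delta$ vanishes only on a null set. Hence $F=0$. $\square$

## 3. A vanishing theorem for quadratic and higher order decision functions

We now identify two classes of decision functions which cannot produce a localized function, even in the limit.

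**Theorem 3.1 (Vanishing theorem).** *Let $F\in L^2(\mathbb R^n)$ be a network limit for nonconstant polynomials $P_1,\dots,P_N$. Assume one of the following:*

*(a) all $P_j$ have degree at most two, and none is localizing;*

*(b) there is a vector $e\ne0$ such that all $\partial_eP_j$ are constant.*

*Then $F=0$.*

*Proof.* Take the ideals of Lemma 2.4. The types of $P$ and $\lambda P+\mu$ coincide for $\lambda\ne0$, and the intersection of two ideals of one type has that type. We may therefore assume that no two $P_j$ are related in this way. We maintain an inclusion
$$\mathcal Wq\cap\mathcal WT\cap\bigcap_{j\in S}I_j\subseteq\operatorname{Ann}F,\tag{3.1}$$
starting with $q=T=1$ and $S=\{1,\dots,N\}$. In case (a), $q$ will be a product of nonzero affine functions and $T$ a product of directional derivatives. In case (b), $\partial_eq=0$ and $T$ will be a power of $\partial_e$. We remove the indices from $S$ one by one. Lemma 2.6 then completes the proof.

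A *shear* is a nonzero field $\rho\,\partial_v$ with a polynomial $\rho$ such that $\partial_v\rho=0$. It is unipotent, and
$$\mathcal W\rho^k\cap\mathcal W\partial_v^k=\mathcal W(\rho\,\partial_v)^k.$$
To see this, choose coordinates with $\partial_v=\partial_n$. Then $\mathcal W$ is a free right module over the polynomial ring $\mathbb R[x_1,\dots,x_{n-1},\partial_n]$, in which $\rho^k$ and $\partial_n^k$ are coprime. Consequently, an ideal containing $(\rho\,\partial_v)^k$ can be removed from (3.1) if $q$ and $T$ are replaced by $q\rho^k$ and $T\partial_v^k$.

**Step 1: Cylinders.** Suppose that $\partial_vP_j=0$ for some $v\ne0$. In case (b) we only consider $v=e$. For suitable $a$ the field $X^{P_j}_{a,v}=(\partial_aP_j)\partial_v$ is a shear, so we remove $j$.

In case (b), the remaining polynomials can be scaled so that $\partial_eP_j=1$. In case (a), let $H_j$ be the Hessian of a remaining $P_j$. There are two possibilities:

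- $H_j$ is invertible and indefinite, and $n\ge3$.
- $P_j$ is a *paraboloid*, that is, $\ker H_j=\mathbb Re_j$ for a vector $e_j$ with $\partial_{e_j}P_j=1$.

**Step 2: Invertible Hessians in case (a).** Suppose that $1\in S$ and that $H=H_1$ is invertible. After a translation, $\nabla P_1=Hx$.

The form $x^THx$ changes sign and is irreducible, since $n\ge3$. Hence it divides every polynomial that vanishes on its real null cone [3, Theorem 4.5.1]. So we can choose $v\ne0$ with $v^THv=0$ outside the zero sets of finitely many given nonzero linear forms and of finitely many given quadratic forms that are not multiples of $x^THx$. All conditions on $v$ below are of this kind.

As $n\ge3$, there is a vector $w$ with $w^THv=0$ and $w^THw\ne0$. Put $\ell(x)=v^THx$. The field $X=X^{P_1}_{v,w}$ is linear, and its matrix $C=wv^TH-vw^TH$ satisfies
$$Cv=0,\qquad Cw=-(w^THw)v,\qquad C^2x=-(w^THw)\ell(x)v,\qquad C^3=0.$$
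Thus $X$ is unipotent, with flow $\gamma_s=1+sC+\frac12s^2C^2$. A field $y(x)\cdot\nabla$ is transformed into $(\gamma_{-s}y(\gamma_sx))\cdot\nabla$.

We verify the second assumption of Lemma 2.5 for the shear $Z=\ell\,\partial_v$. Reading off the highest powers of $s$ gives:

- $\operatorname{lc}(\rho)\sim\ell$ if $\rho$ is affine and $\partial_v\rho\ne0$;
- $\operatorname{lc}(\partial_c)\sim\partial_v$ if $v^THc\ne0$;
- $\operatorname{lc}((Bx+c)\cdot\nabla)\sim Z$ if $v^THBv\ne0$, because the coefficient of $s^4$ is $\frac14(C^2BC^2x)\cdot\nabla$.

The first two items deal with $\mathcal Wq$ and $\mathcal WT$. For each $j\in S\setminus\{1\}$ we find a unipotent field $Y=X^{P_j}_{a,b}$ with $\operatorname{lc}(Y)\sim Z$ or $\operatorname{lc}(Y)\sim\partial_v$. A power of $Y$ then serves as $Y_j$.

*If $P_j$ is a paraboloid,* choose $c$ with $H_jc\ne0$ and take $Y=X^{P_j}_{e_j,c}=\partial_c-(\partial_cP_j)\partial_{e_j}$. This field is unipotent, see (3.2) below. Its matrix $B$ satisfies $v^THBv=-(v^THe_j)(c^TH_jv)$, which we require to be nonzero.

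*If $H_j$ is a multiple of $H$,* scale $P_j$ so that $\nabla P_j=Hx+\lambda$. Then $\lambda\ne0$. The unipotent field
$$Y=X^{P_j}_{v,w}=X+(\lambda\cdot v)\partial_w-(\lambda\cdot w)\partial_v$$
satisfies $Y_{[s]}=Y+s(\lambda\cdot v)(w^THw)\partial_v$. We require $\lambda\cdot v\ne0$.

*If $H_j$ is invertible and not a multiple of $H$,* we require $v^TH_jv\ne0$. Then $\alpha=Hv$ and $\beta=H_jv$ are linearly independent. Choose a null vector $v'$ of $H_j$ with $H_jv'\notin\operatorname{span}(\alpha,\beta)$ and $\beta\cdot v'\ne0$. The vector $z=(\beta\cdot v')\alpha-(\alpha\cdot v')\beta$ is nonzero and not parallel to $H_jv'$. So there is $w'$ with $w'^TH_jv'=0$ and $z\cdot w'\ne0$. The field $Y=X^{P_j}_{v',w'}$ is unipotent by the computation made for $X$. Its matrix $B=w'v'^TH_j-v'w'^TH_j$ satisfies $v^THBv=z\cdot w'\ne0$.

Lemma 2.5 now replaces $I_1$ by an ideal containing a power of the shear $Z$, and we remove it. We repeat this until no invertible Hessian is left.

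**Step 3: The remaining polynomials.** In both cases we now have $\partial_{e_j}P_j=1$ for all $j\in S$, with $e_j=e$ in case (b). Suppose that $1\in S$ and write $e=e_1$. For $a\notin\mathbb Re$ the field $X=X^{P_1}_{e,a}=\partial_a-(\partial_aP_1)\partial_e$ is nonzero and commutes with $\partial_e$. It has the polynomial flow
$$\gamma_s(x)=x+sa-\big(P_1(x+sa)-P_1(x)\big)e.\tag{3.2}$$
We choose $a$ outside the zero sets of finitely many nonzero polynomials, so that the following statements hold.

*The ideals $\mathcal Wq$ and $\mathcal WT$.* In case (b), $q_{[s]}=q(x+sa)$ has a constant leading coefficient, and $T_{[s]}=T$. In case (a), an affine function $\rho$ and a constant field transform as
$$\rho_{[s]}=\rho+s\,\partial_a\rho-\big(s\,\partial_aP_1+\tfrac12s^2a^TH_1a\big)\partial_e\rho,\qquad(\partial_c)_{[s]}=\partial_c+s(c^TH_1a)\partial_e.$$
For a nonconstant $\rho$, the first expression has positive degree in $s$ and a constant leading coefficient. The second has leading coefficient $\sim\partial_e$, and it has degree one if $c\notin\mathbb Re$. So in both cases $\operatorname{lc}(q)\sim1$, and $\operatorname{lc}(T)$ is a nonzero multiple of a power of $\partial_e$.

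*Indices with $e_j\notin\mathbb Re$.* These occur only in case (a). Take $Y=\partial_c-(\partial_cP_j)\partial_{e_j}$ with $H_jc\ne0$. By the preceding formulas, the first term of $Y_{[s]}$ has degree at most one in $s$. The second has degree at least two and leading coefficient $\sim\partial_e$. Hence $\operatorname{lc}(Y)\sim\partial_e$.

*Indices $j\ne1$ with $e_j\in\mathbb Re$.* Scale $P_j$ so that $\partial_eP_j=1$. Then $D=P_1-P_j$ is nonconstant and $\partial_eD=0$. The field $Y=X^{P_j}_{e,a}$ satisfies
$$Y_{[s]}=X+\Big(\frac d{ds}D(x+sa)\Big)\partial_e.$$
If $\deg D\ge2$, then $\operatorname{lc}(Y)\sim\partial_e$. If $\deg D=1$, then $\operatorname{lc}(Y)=X+\kappa_j\partial_e$ with $\kappa_j\ne0$.

We apply Lemma 2.5 with $Z=\partial_e\prod_j(X+\kappa_j\partial_e)$, where the product runs over the indices of the last kind. This is a product of commuting unipotent fields. The resulting ideal contains powers of $X$ and of $Z$. In the commutative algebra generated by $X$ and $\partial_e$, the element $Z$ is congruent modulo $X$ to a nonzero multiple of a power of $\partial_e$. So the ideal contains a power of the shear $\partial_e$, and we remove it. Repeating this step empties $S$. $\square$

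**Remark 1.** Invertible indefinite Hessians cannot be admitted for $n=2$. If $\ell_1,\ell_2,\ell_3$ are the barycentric coordinates of a triangle, its indicator function equals
$$\tfrac14\big(1+\operatorname{sgn}(\ell_1\ell_2)+\operatorname{sgn}(\ell_1\ell_3)+\operatorname{sgn}(\ell_2\ell_3)\big)$$
almost everywhere. It is therefore a network limit for three hyperbolic decision functions.

## 4. Lower bounds for the convergence rates

The lower bounds are obtained in two stages:

1. We count how many narrow wavelets a network can reproduce.
2. We test the network on twice that number of wavelets.

**Remark 2.** The errors $E(f,\mathcal G)$ do not change if we admit all Borel functions $g$ with $g\circ P\in L^2(\mathcal I_n)$. Indeed, continuous functions are dense in $L^2$ of the image of the Lebesgue measure on $\mathcal I_n$ under $P$. In particular, a radial $L^2$ function costs one elliptic neuron.

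**Theorem 4.1 (Counting theorem).** *Let $b_1,\dots,b_M$ be distinct interior points of $\mathcal I_n$, let $|c_1|\ge\dots\ge|c_M|$, and put*
$$f_\delta(x)=\sum_{i=1}^Mc_i\,\delta^{-n/2}\psi\big((x-b_i)/\delta\big).$$

1. *For all $N,K\ge0$ we have $\displaystyle\lim_{\delta\to0}E(f_\delta,\mathcal Q_{N,K})^2=\sum_{i>N}c_i^2$.*
2. *If the $b_i$ lie on a line and $d\ge1$, then $\displaystyle\liminf_{\delta\to0}E(f_\delta,\mathcal G_{N,d})^2\ge\sum_{i>(d-1)N}c_i^2$.*

*Proof.* The upper bound in the first assertion follows by keeping the first $N$ terms, since the terms are asymptotically orthogonal.

For the lower bounds, take $\delta_\nu\to0$ and networks $G_\nu=\sum_jg_{j,\nu}\circ P_{j,\nu}$ whose errors tend to the limit inferior. We may assume that the $P_{j,\nu}$ are nonconstant. We pass to subsequences without further mention, and in particular we take the number of neurons of each kind to be constant.

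Choose disjoint balls $B(b_i,r)\subset\mathcal I_n$ and put $G^i_\nu(y)=\delta_\nu^{n/2}G_\nu(b_i+\delta_\nu y)$. Cut off outside $B(0,r/\delta_\nu)$, these functions are bounded in $L^2(\mathbb R^n)$, so they converge weakly to some $F_i\in L^2(\mathbb R^n)$. Under the same rescaling and cutoff, $f_{\delta_\nu}$ converges to $c_i\psi$. Hence
$$\lim_\nu\|f_{\delta_\nu}-G_\nu\|^2_{L^2(\mathcal I_n)}\ge\sum_i\|c_i\psi-F_i\|_{L^2}^2.\tag{4.1}$$
Divided by the norms of their coefficient vectors, the polynomials $P_{j,\nu}(b_i+\delta_\nu y)-P_{j,\nu}(b_i)$ converge to nonconstant polynomials $P^i_j$. Then $F_i$ is a network limit for $(P^i_j)_j$. By (4.1) it suffices to bound the number of indices $i$ with $F_i\ne0$.

*First assertion.* If $F_i\ne0$, then some $P^i_j$ is localizing by Theorem 3.1(a). For large $\nu$ the polynomial $P_{j,\nu}$ is then localizing, and its unique critical point lies within $O(\delta_\nu)$ of $b_i$. For a given $j$ this can hold for only one $i$. So at most $N$ of the $F_i$ are nonzero.

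*Second assertion.* Choose orthonormal coordinates $x=(x',x_n)$ with $b_i=(0,\beta_i)$. Fix $j$ and write $P_{j,\nu}=\sum_\alpha x'^\alpha p_{\alpha,\nu}(x_n)$. The tuple
$$\big(\delta_\nu p_{0,\nu}',\ (\delta_\nu^{|\alpha|}p_{\alpha,\nu})_{\alpha\ne0}\big)$$
is nonzero and consists of univariate polynomials of degree at most $d-1$. After multiplying $P_{j,\nu}$ by a constant, we may assume that it converges to a nonzero tuple $(\pi_\alpha)$. Then
$$P_{j,\nu}(b_i+\delta_\nu y)-P_{j,\nu}(b_i)\to\pi_0(\beta_i)y_n+\sum_{\alpha\ne0}\pi_\alpha(\beta_i)y'^\alpha.$$
The right hand side vanishes identically for at most $d-1$ indices $i$. For all other $i$ it is a nonzero multiple of $P^i_j$, so that $\partial_nP^i_j$ is constant. By Theorem 3.1(b), at most $(d-1)N$ of the $F_i$ are nonzero. $\square$

**Theorem 4.2 ($\mathcal L^1$ lower bounds).** *For all $N\ge1$, $K\ge0$ and $d\ge2$,*
$$E(\mathcal Q_{0,K})=1,\qquad\frac1{2\sqrt N}\le E(\mathcal Q_{N,K})\le\frac1{\sqrt{N+1}},\qquad E(\mathcal G_{N,d})\ge\frac1{2\sqrt{(d-1)N}}.$$

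*Proof.* The upper bounds follow from $\|f\|_{L^2}\le\|f\|_{\mathcal L^1}$, from (1.2) and from Remark 2. For the lower bounds, take collinear points $b_i$ with dyadic rational coordinates, $c_i=1/M$ and $\delta=2^{-l}$. For large $l$ we have $f_\delta=M^{-1}\sum_i\psi_{nl,b_i}$, so $\|f_\delta\|_{\mathcal L^1}\le1$. Now apply Theorem 4.1 with $M=1$, $M=2N$ and $M=2(d-1)N$, respectively. $\square$

A category argument in the manner of Shapiro [17] (compare [1]) transfers these bounds to single functions.

**Corollary 4.3.** *Let $0<\varepsilon_N\to0$ and let $K_N\in\mathbb N$ be arbitrary. There is $f\in\mathcal L^1$ with $E(f,\mathcal Q_{N,K_N})>\varepsilon_NN^{-1/2}$ for infinitely many $N$. There is also $f\in\mathcal L^1$ with $E(f,\mathcal Q_{0,N})>\varepsilon_N$ for infinitely many $N$.*

*Proof.* The space $\mathcal L^1$ is a quotient of $\ell^1$, hence complete. If the first assertion fails, it is covered by the closed sets
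$$\{f:E(f,\mathcal Q_{N,K_N})\le\varepsilon_NN^{-1/2}\text{ for all }N\ge m\},\qquad m\in\mathbb N.$$
One of them contains a closed ball of some radius $r>0$. Taking differences gives $rE(\mathcal Q_{2N,2K_N})\le2\varepsilon_NN^{-1/2}$ for large $N$, which contradicts Theorem 4.2. The second assertion follows in the same way from $E(\mathcal Q_{0,2N})=1$. $\square$

For $n\ge3$, non-elliptic quadratic networks therefore have no convergence rate on $\mathcal L^1$, although they are dense in $L^2(\mathcal I_n)$. In the plane they attain the optimal order.

**Proposition 4.4 (Hyperbolic neurons in the plane).** *Let $n=2$, $\nabla\psi\in L^1(\mathbb R^2)$ and $\sigma(t)=1/(1+e^{-t})$. Every $f\in\mathcal L^1$ can be approximated in $L^2(\mathcal I_2)$ within $C_\psi\|f\|_{\mathcal L^1}N^{-1/2}$ by a function*
$$\sum_{j=1}^N\alpha_j\,\sigma\big(\lambda_j(x_1-a_j)(x_2-a_j')\big).$$

*Proof.* For $n=2$ we have $\|\nabla\psi_{k,b}\|_{L^1}=\|\nabla\psi\|_{L^1}$. So the total variation $V$ of $f$ is at most $\|\nabla\psi\|_{L^1}\|f\|_{\mathcal L^1}$. By Cohen, DeVore, Petrushev and Xu [5], a function of variation $V$ on $\mathcal I_2$ can be approximated in $L^2$ within $CVN^{-1/2}$ by a constant and $N$ Haar functions.

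Each Haar function is a combination of the indicators of four squares. The indicator of a square is almost everywhere a linear combination of the four functions $\mathbf 1\{(x_1-a)(x_2-a')>0\}$, where $(a,a')$ runs through its corners. These are $L^2(\mathcal I_2)$ limits of $\sigma(\lambda(x_1-a)(x_2-a'))$ as $\lambda\to\infty$. $\square$

## 5. Convergence rates for higher order decision functions

In this section we show that the dependence on $d$ in Theorem 4.2 has the correct order. We assume that $\psi(x)=h(|x|)$ is a Schwartz function, as is the sigmoid wavelet of [7]. We consider *atoms*
$$\psi_i(x)=\delta_i^{-n/2}\psi\big((x-b_i)/\delta_i\big),\qquad b_i\in\mathbb R^n,\ \delta_i>0,$$
and an integer $\Lambda\ge1$. The first lemma treats atoms near a common point, and the second treats separated atoms.

**Lemma 5.1.** *If finitely many atoms satisfy $|b_i-z|\le\Lambda\delta_i$ for a common point $z$, then*
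$$E\Big(\sum c_i\psi_i,\ \mathcal G_{(\Lambda^2+1)^n,\,2}\Big)\le C(n,\psi)\,\Lambda^{-8n}\sum|c_i|.$$

*Proof.* Take $z$ as the origin and put $J=\Lambda^2$. Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R^n)$ which keeps the spherical harmonics of degree at most $J$ in the angular variable. The angular Laplacian $\Omega=\sum_{a<b}(x_a\partial_b-x_b\partial_a)^2$ commutes with dilations, so $\|\Omega^{4n}\psi_i\|_{L^2}\le C\Lambda^{8n}$. Its discarded eigenvalues have modulus at least $J^2$. Hence
$$\|\psi_i-\Pi\psi_i\|_{L^2}\le C(\Lambda/J)^{8n}=C\Lambda^{-8n}.$$

Every function in the range of $\Pi$ is a limit of finite sums of terms $g(|x|^2)Y(x)$, with $g$ smooth and $Y$ a homogeneous harmonic polynomial of degree $l\le J$. By Hobson's formula such a term equals $Y(\partial)[\tilde g(|x|^2)]$, where $2^l\tilde g^{(l)}=g$. Replace the derivatives by forward difference quotients of step $\epsilon$. The whole sum becomes a sum of radial functions with centers in $-\epsilon\{0,\dots,J\}^n$, and it converges uniformly on the cube as $\epsilon\to0$. $\square$

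**Lemma 5.2 (Several atoms from one neuron).** *Let $\rho_i=|b_i-z|$, $i=1,\dots,m$, satisfy $\rho_{i+1}\le\rho_i/2$ and $\Lambda\delta_i\le\rho_i$. Then*
$$E\Big(\sum_{i=1}^mc_i\psi_i,\ \mathcal G_{1,\,68nm}\Big)\le C(m,n,\psi)\,\Lambda^{-8n}\sum|c_i|.$$

*Proof.* All constants depend only on $m$, $n$ and $\psi$. We construct a polynomial with very flat, almost radial minima of different heights at the $b_i$. Put $k=17n$ and
$$W=\prod_j|x-b_j|^{4k},\qquad W_i=\prod_{j\ne i}|x-b_j|^{4k},\qquad\lambda_i=\rho_i^{4k}W_i(b_i),\qquad y_i=\frac{x-b_i}{\rho_i}.$$
For $i\ne j$ we have $\frac12\max(\rho_i,\rho_j)\le|b_i-b_j|\le2\max(\rho_i,\rho_j)$.

**The decision function.** Choose $\tau_i\in\{1,8,\dots,8^{m-1}\}$ successively so that, with $t_i=\lambda_i\tau_i$, the intervals $[t_i,2t_i]$ are pairwise disjoint. This is possible because each earlier index excludes at most one value. Let $p_i$ be the Taylor polynomial of order $4k-1$ at $y=0$ of
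$$(\tau_i+|y|^{2k})\,W_i(b_i)/W_i(b_i+\rho_iy).$$
On $|y|\le\frac14$, the derivatives of this function up to order $4k$ are bounded by a constant. For $\theta\in[0,1]$ define
$$P=\theta W+\sum_i\rho_i^{4k}W_i\,p_i(y_i)=W\Big(\theta+\sum_i\frac{p_i(y_i)}{|y_i|^{4k}}\Big).$$
Its degree is at most $4km=68nm$.

If $|y_i|\le\frac14$, then $|y_j|\ge\frac14$ for $j\ne i$, and $W\le C\lambda_i|y_i|^{4k}$. Therefore
$$P=t_i+\lambda_i\big(|y_i|^{2k}+O(|y_i|^{4k})\big).\tag{5.1}$$
Fix a constant $0<r_0\le\frac14$ so that the $O$-term has modulus at most $\frac12|y_i|^{2k}$ on $B_i=\{|y_i|\le r_0\}$. Then $t_i\le P\le2t_i$ on $B_i$. Outside $\bigcup_jB_j$ we have
$$|P|\le CW,\qquad W\asymp\omega(|x-z|),\qquad\text{where }\omega(r)=\prod_j\max(r,\rho_j)^{4k}.\tag{5.2}$$
Moreover, $\lambda_i\asymp\omega(\rho_i)$.

**The choice of $\theta$.** Let $\eta_i=(\sqrt\Lambda\,\delta_i/\rho_i)^{2k}\le1$ and
$$\Gamma_i=\Big\{x\notin\bigcup_jB_j:\ t_i\le P(x)\le t_i+\lambda_i\eta_i\Big\}.$$
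Suppose that $x\in\Gamma_i$ for some $\theta$. The first estimate in (5.2) gives $W(x)\ge c\lambda_i$. Together with the second one, this gives
$$W(x)\ge c\lambda_i\max(1,|x-z|/\rho_i)^{4k}.$$
For fixed $x$, the set of $\theta$ with $x\in\Gamma_i$ has measure at most $\lambda_i\eta_i/W(x)$. By Fubini's theorem, $\int_0^1|\Gamma_i|\,d\theta\le C\eta_i\rho_i^n$. Averaging $\sum_i|\Gamma_i|/(\eta_i\rho_i^n)$, we find one $\theta$ such that for all $i$
$$|\Gamma_i|\le C\eta_i\rho_i^n\le C\delta_i^n\Lambda^{n-k}=C\delta_i^n\Lambda^{-16n}.\tag{5.3}$$

**The activation function.** Put
$$g_i(t)=\delta_i^{-n/2}\,h\Big(\frac{\rho_i}{\delta_i}\Big(\frac{t-t_i}{\lambda_i}\Big)^{1/(2k)}\Big)\quad\text{for }t_i\le t\le t_i+\lambda_i\eta_i,$$
and $g_i=0$ elsewhere. Outside $B_i$, the function $g_i\circ P$ vanishes off $\Gamma_i$, so its $L^2$ norm there is $O(\Lambda^{-8n})$ by (5.3). The same bound holds for $\psi_i$ by rapid decay.

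On $B_i$ put $\xi=(x-b_i)/\delta_i$. By (5.1) the argument of $h$ equals $|\xi|(1+O(|y_i|^{2k}))$ and lies between $|\xi|/2$ and $2|\xi|$.

- If $|\xi|\le\sqrt\Lambda/2$, then $P\le t_i+\lambda_i\eta_i$ and $|y_i|^{2k}\le\Lambda^{-k}$. By the mean value theorem and the decay of $h'$, the $L^2$ norm of $g_i\circ P-\psi_i$ on this region is $O(\Lambda^{-k})$.
- If $|\xi|>\sqrt\Lambda/2$, both functions are bounded by $\delta_i^{-n/2}\sup_{t\ge|\xi|/2}|h(t)|$. This region contributes $O(\Lambda^{-8n})$.

Thus $\|g_i\circ P-\psi_i\|_{L^2}\le C\Lambda^{-8n}$. The neuron $(\sum_ic_ig_i)\circ P$ and Remark 2 give the assertion. $\square$

**Theorem 5.3 ($\mathcal L^1$-convergence for degree $d$).** *Let $\psi$ be a Schwartz function and $d\ge2$. There is $N_0=N_0(n,d,\psi)$ such that*
$$E(\mathcal G_{N,d})\le12\sqrt n\,(dN)^{-1/2}\qquad\text{for all }N\ge N_0.$$

*Proof.* For $d<68n$ this follows from (1.2). Otherwise put $m=\lfloor d/(68n)\rfloor\ge d/(136n)$.

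**Selection of points.** There is $L=L(m,n)$ such that every finite set of at least $L$ points contains distinct points $z,b_1,\dots,b_m$ with $|b_{i+1}-z|\le|b_i-z|/2$. To see this, split a set of diameter $D$ into at most $C_n$ parts of diameter at most $D/8$, and keep the largest part. One endpoint of a diameter has distance at least $D/4$ from this part. Take it as $b_1$ and continue inside the part. After $m$ steps choose $z$ in the remaining set.

**Sampling.** By homogeneity we may assume $\|f\|_{\mathcal L^1}<1$. Sample $M$ terms of an expansion of $f$ independently, with probabilities proportional to the moduli of the coefficients (Maurey's argument). This yields $f_M=\sum_{i=1}^Mc_i\psi_i$ with $\sum|c_i|\le1$ and $\|f-f_M\|_{L^2}\le M^{-1/2}$. Put $\Lambda=\lceil M^{1/(8n)}\rceil$ and attach to each atom the closed ball with center $b_i$ and radius $\Lambda\delta_i$.

**Overlapping atoms.** As long as some point lies in at least $\sqrt M$ of the remaining balls, remove the corresponding atoms and approximate their sum by Lemma 5.1. This happens at most $\sqrt M$ times and uses $O(M^{3/4})$ neurons in total.

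**Separated atoms.** Order the remaining atoms by decreasing $\delta_i$. Color them greedily so that no center lies in an earlier ball of the same color. At most $\sqrt M+1$ colors are needed, and atoms of one color satisfy $|b_i-b_j|>\Lambda\max(\delta_i,\delta_j)$.

As long as a color class has at least $L$ atoms, select $z,b_1,\dots,b_m$ among its centers as above. Then Lemma 5.2 applies. We remove the $m$ atoms centered at $b_1,\dots,b_m$ and approximate their sum by one neuron. The $O(\sqrt M)$ atoms left at the end receive one neuron each.

Altogether we use at most $M/m+O(M^{3/4})$ neurons, and the error is at most $M^{-1/2}+O(M^{-1})$. The constants do not depend on $f$. Hence
$$\limsup_{N\to\infty}\sqrt N\,E(\mathcal G_{N,d})\le m^{-1/2}\le\sqrt{136n/d}<12\sqrt{n/d}.\qquad\square$$

**Remark 3.** The activation functions in this proof depend on $f$. In the spirit of [12], they can be replaced by one continuous function whose translates are dense in $C(\mathbb R)$ for locally uniform convergence. We do not claim Theorem 5.3 for the sigmoid activation function.

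## 6. A clustering example

The clustering experiments in [7] look for a small subpopulation inside a large one. Theorem 4.1, applied to the normalized indicator function of the unit ball, gives the exact limiting error for a least squares model of this task.

**Corollary 6.1.** *Let $n\ge3$ and let $D_\delta$ be the union of the balls of radius $\delta$ around $M$ distinct interior points of $\mathcal I_n$. For networks with at most $N\le M$ elliptic neurons and any fixed number $K$ of other quadratic neurons,*
$$\lim_{\delta\to0}\frac{E(\mathbf 1_{D_\delta},\mathcal Q_{N,K})^2}{|D_\delta|}=1-\frac NM.$$

Each elliptic neuron thus recovers one cluster, and the other neurons contribute nothing in the limit. The statement concerns the network output itself. Thresholding the output is a further nonlinearity and is not covered.

## 7. Conclusion

For $n\ge2$, the estimate (1.2) is optimal up to a factor two among all shallow quadratic networks with $N$ neurons. For $n\ge3$ the rate is due to the elliptic neurons alone. For Schwartz wavelets and large $N$, decision functions of degree $d$ with free activation functions gain a factor of order $\sqrt d$ and no more.

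Two quantitative questions remain open. The proof of Theorem 4.1 uses compactness and does not say how small $\delta$ must be in terms of the number of neurons. The best constants in Theorems 4.2 and 5.3 are also not determined.

## Appendix A. Algebraic tools

The first result is an application of the Artin–Rees lemma. We include the classical argument for the latter, because the ring is not commutative. Let $R=\mathcal W[t_1,\dots,t_r]$ with central variables $t_i$. For an ideal $J\subseteq R$ put $J(0)=\{L(0):L\in J\}$.

**Lemma A.1.** *For ideals $J_1,\dots,J_N\subseteq R$ there are ideals $I_1,\dots,I_N\subseteq\mathcal W$ such that*

1. *$\bigcap_jI_j\subseteq\big(\bigcap_jJ_j\big)(0)$;*
2. *$I_j$ contains a power of every ad-nilpotent element of $J_j(0)$.*

*Proof.* Let $\mathfrak m=\sum_it_iR$, $V_j=R/J_j$, $V=\bigoplus_jV_j$ and $u=(1,\dots,1)\in V$. The ring $\bigoplus_k\mathfrak m^k$ is a quotient of a polynomial ring over $R$ in finitely many central variables, so it is left Noetherian. The module $\bigoplus_k\mathfrak m^kV$ over it is finitely generated. Hence the graded submodule $\bigoplus_k(Ru\cap\mathfrak m^kV)$ is generated in degrees smaller than some $c$. This gives
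$$Ru\cap\mathfrak m^cV\subseteq\mathfrak mu.$$

Put $I_j=\mathcal W\cap(J_j+\mathfrak m^c)$. If $L_0\in\bigcap_jI_j$, then $L_0u\in Ru\cap\mathfrak m^cV$, so $L_0u=L_1u$ for some $L_1\in\mathfrak m$. The operator $L_0-L_1$ lies in $\bigcap_jJ_j$ and has the value $L_0$ at $t=0$. This proves the first assertion.

Let $Z\in J_j(0)$ be ad-nilpotent. The $\mathcal W$-module $\mathfrak m^kV_j/\mathfrak m^{k+1}V_j$ is generated by the classes of the monomials $t^\alpha$ with $|\alpha|=k$, and $Z$ annihilates them. By (2.1), each of its elements is annihilated by a power of $Z$. Using this for $k=0,\dots,c-1$, we see that a power of $Z$ annihilates the class of $1$ in $V_j/\mathfrak m^cV_j$. This power lies in $I_j$. $\square$

The second result is the dual form of the Ehrenpreis–Malgrange–Palamodov theorem on systems with constant coefficients. The real version follows from the complex one by taking real parts.

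**Theorem A.2 ([13]).** *The space $\mathcal E'$ of compactly supported distributions on $\mathbb R^n$ is a flat module over $\mathbb R[\partial]=\mathbb R[\partial_1,\dots,\partial_n]$. In particular, submodules $I,J$ of an $\mathbb R[\partial]$-module $V$ satisfy*
$$(\mathcal E'\otimes I)\cap(\mathcal E'\otimes J)=\mathcal E'\otimes(I\cap J)\qquad\text{in }\mathcal E'\otimes_{\mathbb R[\partial]}V.$$

## References

[1] J. M. Almira, P. E. Lopez-de-Teruel, D. J. Romero-Lopez and F. Voigtlaender. Negative results for approximation using single layer and multilayer feedforward neural networks. arXiv:1810.10032.

[2] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.* 36 (2008), 64–94.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] C. K. Chui, X. Li and H. N. Mhaskar. Neural networks for localized approximation. *Math. Comp.* 63 (1994), 607–623.

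[5] A. Cohen, R. DeVore, P. Petrushev and H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* 121 (1999), 587–628.

[6] S. C. Coutinho. *A Primer of Algebraic D-Modules*. Cambridge University Press, 1995.

[7] L. Frischauf, O. Scherzer and C. Shi. Approximation properties of shallow quadratic neural networks and clustering applications. arXiv:2110.01536.

[8] L. Frischauf, O. Scherzer and C. Shi. Quadratic neural networks for solving inverse problems. arXiv:2401.09445.

[9] P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

[10] V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99 (1999), 68–94.

[11] V. E. Maiorov. On best approximation of classes by radial functions. *J. Approx. Theory* 120 (2003), 36–70.

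[12] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25 (1999), 81–91.

[13] B. Malgrange. Systèmes différentiels à coefficients constants. *Séminaire Bourbaki*, exposé 246 (1962/63).

[14] G. A. Margulis. Formes quadratiques indéfinies et flots unipotents sur les espaces homogènes. *C. R. Acad. Sci. Paris Sér. I* 304 (1987), 249–253.

[15] T. D. H. van Nuland. Noncompact uniform universal approximation. arXiv:2308.03812.

[16] U. Shaham, A. Cloninger and R. R. Coifman. Provable approximation properties for deep neural networks. *Appl. Comput. Harmon. Anal.* 44 (2018), 537–557.

[17] H. S. Shapiro. Some negative theorems of approximation theory. *Michigan Math. J.* 11 (1964), 211–217.

[18] A. G. Vitushkin and G. M. Henkin. Linear superpositions of functions. *Russian Math. Surveys* 22 (1967), 77–125.

[19] M.-X. Wang and Y. Qu. Approximation capabilities of neural networks on unbounded domains. arXiv:1910.09293.
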